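# A Short Proof of Exact Interior Tomography by Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line integrals through a region of interest (ROI) do not, by themselves, determine a planar object in that region. The theorem of Yu and Wang states that, given exact data on all these lines, an object that is piecewise constant in the ROI, with finite total variation there, is recovered by minimizing the total variation over the ROI. The delicate point is to exclude a constant offset, which the total variation cannot detect. Here we exclude it by evaluating the filtered backprojection integral at an imaginary point and sending that point to infinity. This gives a short and complete proof of the theorem, with no Hilbert transform, support theorem or polynomial approximation. The competing images may be arbitrary integrable functions that fit the data, or may come from arbitrary integrable errors in the unmeasured projections.

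**Keywords**

Computed tomography (CT); interior problem; total variation; filtered backprojection; analytic continuation

## I. Introduction

It has long been known that two objects can have the same integrals along all lines through an interior ROI and still differ inside it (Natterer, 2001). Since irradiating only the ROI lowers the dose, one would like to remove this ambiguity with prior information. Knowing the object on a small part of the ROI is enough (Ye *et al*., 2007; Kudo *et al*., 2008). Yu and Wang (2009, Theorem 2.3) proposed a structural prior instead: a piecewise constant object is singled out by having the least total variation (TV) in the ROI. Their computation with Dirac delta functions, made rigorous by Han *et al*. (2009), shows that the true image is a minimizer. It leaves open whether a second minimizer could differ from the true image by a constant. That possibility was excluded for square integrable images in a separate note (Yu *et al*., 2009).

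Several later results also exclude the constant. Yang *et al*. (2010) showed that the ambiguity in the ROI cannot be a nonzero polynomial. The shortest argument we know is the version of their method given by Cong and Wang (2011, Lemmas 1–3), which passes to the Hilbert transform along a line and studies the boundary values of a Cauchy integral. Ward *et al*. (2015) also work with the Hilbert transform. Further uniqueness theorems are due to Katsevich *et al*. (2012) and Klann *et al*. (2015), and to Ilmavirta and Mönkkönen (2020; 2022), who use unique continuation for Riesz potentials and fractional Laplacians.

In this paper we observe that the formula which shows the ambiguity to be smooth also shows that it cannot be a nonzero constant. Section II gives the resulting proof of the whole theorem. Section III compares it with the earlier arguments.

## II. Theoretical Analysis

Let the ROI be the disk $\Omega_0=\{x\in\mathbb R^2:|x|<\rho_0\}$. For $\phi\in[0,\pi)$, write $\omega=(\cos\phi,\sin\phi)$ and $\omega^\perp=(-\sin\phi,\cos\phi)$. Images are real-valued, and are identified when they agree almost everywhere. The Radon transform of $u\in L^1(\mathbb R^2)$ is

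$$Ru(s,\phi)=\int_{\mathbb R}u(s\omega+t\omega^\perp)\,dt .$$

It is integrable on $\mathbb R\times[0,\pi)$ by Fubini's theorem. Its values for $|s|<\rho_0$ are the *local data* of $u$.

We call $g$ an *artifact* if, for some real integrable function $q$ on $\{|s|\ge\rho_0\}\times[0,\pi)$,

$$g(x)=-\frac1{2\pi^2}\int_0^\pi\!\!\int_{|s|\ge\rho_0}\frac{q(s,\phi)}{(s-x\cdot\omega)^2}\,ds\,d\phi,\qquad x\in\Omega_0. \tag{1}$$

Since $|s-x\cdot\omega|\ge\rho_0-|x|$, the integral converges and may be differentiated under the integral sign any number of times. Hence every artifact is smooth in $\Omega_0$.

Given an object $f\in L^1(\mathbb R^2)$, a *candidate* is an image on $\Omega_0$ of the form $f+g$, with $g$ an artifact. The ramp filter kernel equals $-1/(2\pi^2s^2)$ for $s\ne0$, so Eq. (1) is the filtered backprojection (FBP) of an error $q$ in the unmeasured projections. The images $f+\lambda g$ compared by Yu and Wang are therefore candidates: their $q$ is bounded and supported in $|s|\le1$, and the coefficient $\lambda$ can be absorbed into it.

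Our first lemma shows that every integrable image fitting the data is also a candidate. Because artifacts form a linear space, it follows that the set of candidates depends only on the local data.

**Lemma 2.1**

*If $f,h\in L^1(\mathbb R^2)$ have the same local data, then the restriction of $h-f$ to $\Omega_0$ is an artifact.*

**Proof**—Put $u=h-f$, $q=Ru$ and $\hat u(\xi)=\int u(y)e^{-iy\cdot\xi}dy$. We use Fourier inversion in the following standard form (Stein and Weiss, 1971, Chapter I, Section 1): for $u\in L^1(\mathbb R^2)$, the functions

$$u_\varepsilon(x)=\frac1{4\pi^2}\int_{\mathbb R^2}e^{-\varepsilon|\xi|}\,\hat u(\xi)\,e^{ix\cdot\xi}\,d\xi$$

converge to $u$ in $L^1$ as $\varepsilon\to0^+$. Substitute $\xi=\sigma\omega$, with $\sigma\in\mathbb R$ and $d\xi=|\sigma|\,d\sigma\,d\phi$, and note that

$$\hat u(\sigma\omega)=\int_{|s|\ge\rho_0}q(s,\phi)e^{-i\sigma s}ds,\qquad \int_{\mathbb R}|\sigma|e^{-\varepsilon|\sigma|-i\sigma t}d\sigma=2\operatorname{Re}\frac1{(\varepsilon+it)^2}.$$

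Since $q(s,\phi)|\sigma|e^{-\varepsilon|\sigma|}$ is integrable, we may integrate in $\sigma$ first and obtain

$$u_\varepsilon(x)=\frac1{2\pi^2}\operatorname{Re}\int_0^\pi\!\!\int_{|s|\ge\rho_0}\frac{q(s,\phi)}{\big(\varepsilon+i(s-x\cdot\omega)\big)^2}\,ds\,d\phi. \tag{2}$$

For $x\in\Omega_0$ the denominator has modulus at least $(\rho_0-|x|)^2$. By dominated convergence, $u_\varepsilon(x)$ tends to the value $g(x)$ in Eq. (1). Thus $u=g$ almost everywhere in $\Omega_0$. ∎

The next lemma contains the simplification.

**Lemma 2.2**

*An artifact that is constant in $\Omega_0$ is zero.*

**Proof**—Suppose that $g\equiv c$. In Eq. (1) take $x=(z,0)$ and allow $z$ to be complex:

$$G(z)=-\frac1{2\pi^2}\int_0^\pi\!\!\int_{|s|\ge\rho_0}\frac{q(s,\phi)}{(s-z\cos\phi)^2}\,ds\,d\phi,\qquad|\operatorname{Re}z|<\rho_0. \tag{3}$$

Since $|s-z\cos\phi|\ge\rho_0-|\operatorname{Re}z|$, the function $G$ is holomorphic in this whole vertical strip. It equals $c$ on the real interval $(-\rho_0,\rho_0)$, and hence throughout the strip by the identity theorem. For every real $\tau$ we therefore have

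$$|c|=|G(i\tau)|\le\frac1{2\pi^2}\int_0^\pi\!\!\int_{|s|\ge\rho_0}\frac{|q(s,\phi)|}{s^2+\tau^2\cos^2\phi}\,ds\,d\phi. \tag{4}$$

The integrand is at most $|q|/\rho_0^2$, and for $\phi\ne\pi/2$ it tends to zero as $\tau\to\infty$. Dominated convergence gives $c=0$. ∎

Now we turn to the total variation. For a locally integrable image $v$ on $\Omega_0$, let $Dv$ denote its distributional gradient. As usual, we set

$$\mathrm{TV}(v)=|Dv|(\Omega_0)$$

if $Dv$ is a locally finite vector measure, with variation measure $|Dv|$, and $\mathrm{TV}(v)=\infty$ otherwise (Ambrosio *et al*., 2000). This is the precise meaning of $\int_{\Omega_0}|\nabla v|\,dx$ for an image with jumps.

We call $f$ *piecewise constant in the ROI* if it is locally constant on $\Omega_0\setminus\Gamma$ for some relatively closed set $\Gamma\subset\Omega_0$ of zero area. The objects of Yu and Wang consist of finitely many constant sub-regions, separated in the ROI by finitely many arcs of finite length. They meet this definition with $\Gamma$ the union of the arcs. Their TV is finite, being the sum over the arcs of the length times the absolute jump.

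**Theorem 2.1**

*Let $f\in L^1(\mathbb R^2)$ be piecewise constant in the ROI, with $\mathrm{TV}(f)<\infty$. Then every artifact $g$ satisfies*

$$\mathrm{TV}(f+g)=\mathrm{TV}(f)+\int_{\Omega_0}|\nabla g|\,dx, \tag{5}$$

*where both sides may be infinite, and $f|_{\Omega_0}$ is the unique candidate of least total variation. In particular, if $h\in L^1(\mathbb R^2)$ has the same local data as $f$ and $\mathrm{TV}(h)\le\mathrm{TV}(f)$, then $h=f$ almost everywhere in $\Omega_0$.*

**Proof**—Since $g$ is smooth, $D(f+g)=Df+\nabla g\,dx$ is a locally finite measure. The measure $Df$ vanishes on the open set $\Omega_0\setminus\Gamma$, where $f$ is locally constant. The measure $\nabla g\,dx$ vanishes on $\Gamma$, which has zero area. Hence

$$|D(f+g)|(\Gamma)=\mathrm{TV}(f),\qquad |D(f+g)|(\Omega_0\setminus\Gamma)=\int_{\Omega_0}|\nabla g|\,dx,$$

and adding these gives Eq. (5). So the candidate $f$, which corresponds to $q=0$, is a minimizer. If $f+g$ is also a minimizer, then $\nabla g=0$ by Eq. (5), because $\mathrm{TV}(f)$ is finite. Thus $g$ is constant on the disk, and $g=0$ by Lemma 2.2. The last assertion follows from Lemma 2.1. ∎

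Theorem 2.1 contains Theorem 2.3 of Yu and Wang (2009), and with it their circularly symmetric case, Theorem 2.2. We add two comments.

First, the last assertion of the theorem holds for any open ROI $V$, with TV taken over $V$ and data on the lines that meet $V$. Indeed, after a translation, Lemma 2.1 applies on each disk in $V$. Hence $h-f$ is smooth in $V$, and Eq. (5) follows as before. If $\nabla(h-f)=0$, Lemma 2.2 gives $h=f$ on each such disk. Only the set of measured lines matters, so parallel-beam and fan-beam scans are covered alike.

Second, the proof of Lemma 2.2 also excludes polynomials. For a unit vector $e$, replace $\cos\phi$ by $e\cdot\omega$ in Eq. (3). If $g$ is a polynomial, then so is $G$, and $G(i\tau)\to0$ forces $G=0$. Hence $g$ vanishes on every diameter of $\Omega_0$. This recovers the result of Yang *et al*. (2010) quoted in the introduction.

## III. Discussions and Conclusion

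Much of the framework above is inherited. Eq. (1) is the classical inversion formula, evaluated away from the singularity of its kernel (Natterer, 2001), and Yu and Wang (2009) used it to show that artifacts are smooth. The splitting in Eq. (5) is due to them and to Han *et al*. (2009). Our derivation of it is the standard remark that the variations of mutually singular measures add. Analytic continuation along a line has been used in interior tomography at least since Ye *et al*. (2007) and Kudo *et al*. (2008). The step we have not seen elsewhere is the proof of Lemma 2.2, which continues the FBP integral itself and reads off the constant at imaginary infinity.

To see what this saves, consider the argument as presented by Cong and Wang (2011). After the regularity of the artifact has been established, it takes four further steps:

1. Differentiated backprojection shows that the Hilbert transform of the artifact along a line vanishes in the ROI.
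2. Inversion of the Hilbert transform expresses the artifact as a Cauchy integral.
3. The identity theorem determines that integral on a slit plane.
4. The jump relation across the slits shows that its density is zero.

Our proof keeps only the identity theorem. It is applied to Eq. (1), which is needed for regularity in any case, and the inequality in Eq. (4) replaces the other three steps. Every integral in the two lemmas converges absolutely. Moreover, nothing is required of the artifact outside the ROI. For this reason the images need be neither square integrable nor compactly supported, and the error $q$ need not be the Radon transform of an integrable object.

Like the theorem it reproves, Theorem 2.1 concerns exact recovery inside the ROI from noiseless, continuously sampled data. It gives no stability estimate and makes no statement outside the ROI. For those questions, see Katsevich *et al*. (2012) and Ilmavirta and Mönkkönen (2022).

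In conclusion, the exactness of TV minimization for a piecewise constant ROI follows from two properties of the integral in Eq. (1). It is smooth in the ROI, so an artifact cannot cancel any part of a jump. It also decays in the imaginary direction, so an artifact cannot be a nonzero constant.
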